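\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title[Relative Error Bounds for Symbolic Time-Optimal Control]{Scaled Symbolic Models and Relative Error Bounds for Time-Optimal Control to a Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic models certify upper and lower bounds on the minimum time needed to reach a target. A finite model yields only finitely many values, so its relative error is unbounded where the minimum time tends to zero. We attach a duration and a change of scale to each symbolic transition, and extend the bounds of Mazo and Tabuada to such models, in continuous time and with disturbances. We then study the problem of reaching a point, without state constraints. The plant is smooth, has bounded reachable sets, satisfies the Isaacs condition, and has a weighted homogeneous approximation that can be steered toward the point. For each small precision $\eps$ we construct a finite model whose two bounds are within a factor $1+O(\omega(\eps))$, uniformly on a given bounded set of states with bounded entry time. Here $\omega(\eps)=O(\eps^{1/r})$ is the modulus of continuity of the rescaled entry time and $r$ is the largest weight. The upper bound is enforced by a quantized feedback that reaches the point exactly, with sampling instants that accumulate. For every such plant, the relative error is optimal up to a constant among bounds that hold for all $\eps$-close plants. For equiregular bracket-generating driftless systems, one finite model gives relative bounds for all targets in a bounded region.
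\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite game on which controllers can be computed~\cite{Tab}. Mazo and Tabuada~\cite{MT} showed that such a model also carries quantitative information. The optimal entry time of a deterministic sampled plant lies between two entry times of its abstraction. The upper one treats the nondeterminism of the abstraction as hostile, and the lower one treats it as helpful.

The natural measure of the quality of these bounds is their ratio, which tells how much faster any other controller could be. The theorem in~\cite{MT} does not control this ratio, and refining the abstraction is not enough to control it. Near a target that can be reached in small time, the continuous-time optimum tends to zero, while a finite table has a smallest positive entry. If the target is a point, it contains no grid cell and the upper bound is infinite. The double integrator example of~\cite{MT} accordingly replaces the origin by a ball.

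Later work has addressed the convergence of the bounds. Girard~\cite{Gir} uses approximate bisimulation to place the performance of the controller between the optimal times for an expanded and a contracted target. Reissig and Rungger~\cite{RR} prove convergence of upper bounds for perturbed discrete-time plants with general costs and constraints. Their semicontinuity assumptions make the target open. Tabbara, Badr and Sibai~\cite{TBS} compute two-sided bounds on discrete-time reach-avoid value functions. In continuous time, additive error estimates are known for semi-Lagrangian schemes, both for minimum time problems~\cite{CL,AL} and for pursuit-evasion games~\cite{Sor}. Multiplicative bounds appear in relaxed dynamic programming~\cite{LR}, where they depend on finding a suitable parametrized value function. For exactly homogeneous systems, dynamic programming can be reduced to a sphere~\cite{Gru,GPBND}. To our knowledge, no earlier result gives a finite model with a certified relative error that is uniform up to a point target.

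This paper makes two contributions.

\begin{itemize}
\item We transfer entry time bounds through relations that carry a \emph{scale} (Theorem~\ref{thm:transfer}). The result allows arbitrary targets and disturbances, and it bounds the optimum over all nonanticipating continuous-time strategies. Its discrete-time case with constant scale contains the main theorem of~\cite{MT}.

\item For a point target and no state constraints, we construct finite models whose bounds on the optimal entry time $J$ satisfy
\[
\underline T(x)\le J(x)\le\overline T(x)\le\bigl(1+C\omega(\eps)\bigr)\underline T(x)
\]
on a given bounded set where $J$ is bounded, however close $x$ is to the target (Theorem~\ref{thm:main}). We also show, plant by plant, that no bounds valid for all $\eps$-close plants can improve on $\omega(\eps)$ by more than a constant factor. The hypotheses are the Isaacs condition and uniform regularity and controllability of the rescaled plants (Assumption~\ref{ass}). The plant need not be homogeneous or stable.
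\end{itemize}

Several ingredients are borrowed. Zooming quantizers are due to Brockett and Liberzon~\cite{BL}, and they were used for symbolic models in~\cite{RD}. Homogeneous approximations are classical~\cite{Her,Bel}. The use of one abstraction for each player follows~\cite{dAGJ}, and value iteration from both sides is used in~\cite{TBS}. We compare the two abstractions by the extremal aiming method of Krasovskii and Subbotin~\cite{KS}.

Section~\ref{sec:prelim} introduces the systems and relations. Section~\ref{sec:bounds} states the problem and proves the transfer theorem. Section~\ref{sec:approx} constructs the finite models and determines their relative error. Section~\ref{sec:ex} treats integrator chains and driftless systems, and Section~\ref{sec:disc} discusses the limits of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The set $\N$ includes zero. On $\R^n$, $\|\cdot\|$ is the infinity norm and $|\cdot|$ is the Euclidean norm. Distances refer to the former. We write $\B_s=\{x:\|x\|\le s\}$ and $A=\{x:1\le\|x\|\le2\}$. The convex hull is denoted by $\co$. In $[0,\infty]$ we set $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

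\subsection{Systems}

\begin{definition}[Plant]
A plant $\Sigma$ is an equation $\dot\xi=f(\xi,\upsilon,\delta)$ on $\R^n$. The control $\upsilon$ and the disturbance $\delta$ are measurable, with values in nonempty compact subsets $U$ and $D$ of Euclidean spaces. The map $f$ is continuous, and locally Lipschitz in the state uniformly on $U\times D$. Solutions exist for all $t\ge0$.
\end{definition}

A plant satisfies the \emph{Isaacs condition} if
\[
\min_{u\in U}\max_{d\in D}\langle p,f(x,u,d)\rangle=\max_{d\in D}\min_{u\in U}\langle p,f(x,u,d)\rangle\qquad\text{for all }x,p\in\R^n.
\]
This is automatic when there is no disturbance. It also holds for \emph{affine} plants, by which we mean that $f=f_0(x)+F(x)u+H(x)d$ with $U$ and $D$ convex.

A \emph{strategy}~\cite{EK} is a map from disturbances to controls such that disturbances agreeing almost everywhere on $[0,t)$ produce controls agreeing almost everywhere on $[0,t)$. Sampled state feedbacks define strategies. Strategies can be concatenated at the first time a trajectory enters a closed set, since this time is determined by the past of the disturbance.

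\begin{definition}[Scaled system]
A scaled system $S$ consists of:
\begin{itemize}
\item a set of states $Q$, some of which may be declared terminal;
\item a possibly empty set of moves $\mathcal M(q)$ at each state $q$;
\item for each move $\mu$, a nonempty set of successors $\Post(\mu)\subseteq Q$, a duration $c(\mu)\ge0$ and a ratio $\lambda(\mu)\in(0,1]$.
\end{itemize}
The pair $(c,\lambda)$ takes finitely many values and is never $(0,1)$. The system is finite if it has finitely many states and moves.
\end{definition}

\subsection{Systems relations}

Fix a target $W\subseteq\R^n$. A triple $(q,x,\rho)$ in the relations below says that $q$ describes the plant state $x$ when one unit of symbolic time lasts $\rho$ units of real time. In both definitions $\xi$ starts at $x$.

\begin{definition}[Upper relation]
A set $R\subseteq Q\times\R^n\times(0,1]$ is an upper relation from $S$ to $\Sigma$ if:
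\begin{enumerate}
\item $x\in W$ whenever $(q,x,\rho)\in R$ and $q$ is terminal;
\item for all $(q,x,\rho)\in R$ and $\mu\in\mathcal M(q)$ there is a control such that, for every disturbance, some $q'\in\Post(\mu)$ satisfies $(q',\xi(\rho c(\mu)),\rho\lambda(\mu))\in R$;
\item if $(q_l,x_l,\rho_l)\in R$, $\rho_l\to0$ and $x_l\to x$, then $x\in W$.
\end{enumerate}
\end{definition}

\begin{definition}[Lower relation]
A set $R\subseteq Q\times\R^n\times(0,1]$ is a lower relation from $S$ to $\Sigma$ if for all $(q,x,\rho)\in R$ and $\mu\in\mathcal M(q)$ there is a disturbance such that, for every control:
\begin{enumerate}
\item $\xi(t)\notin W$ for $0\le t<\rho c(\mu)$;
\item some $q'\in\Post(\mu)$ satisfies $(q',\xi(\rho c(\mu)),\rho\lambda(\mu))\in R$.
\end{enumerate}
\end{definition}

\subsection{Rescaling of plants}

Fix positive integer \emph{weights} $w_1,\dots,w_n$ and let
\[
r=\max_iw_i,\qquad \Delta_\rho=\operatorname{diag}(\rho^{w_1},\dots,\rho^{w_n}),\qquad Z=\Delta_4,\qquad\Lambda=4^r .
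\]
Thus $4\|y\|\le\|Zy\|\le\Lambda\|y\|$. For $k\in\N$, the rescaled plant $\Sigma^{(k)}$ has right-hand side
\[
f^{(k)}(y,u,d)=4^{-k}Z^kf(Z^{-k}y,u,d).
\]
Its trajectories are the curves $s\mapsto Z^k\xi(4^{-k}s)$, where $\xi$ is a trajectory of $\Sigma$. It is the same plant in different units.

\section{Time-optimal control and scaled relations}\label{sec:bounds}

\subsection{Problem definition}

\begin{definition}[Optimal entry time]
Let $\xi$ be the trajectory from $x$ under a disturbance $\delta$ and the control $\alpha[\delta]$ chosen by a strategy $\alpha$. The optimal entry time is
\[
J(\Sigma,W,x)=\inf_\alpha\,\sup_\delta\,\inf\{t\ge0:\xi(t)\in W\}.
\]
\end{definition}

For a fixed plant we abbreviate $J_k(y)=J(\Sigma^{(k)},\{0\},y)$ and $J=J_0$. Rescaling gives
\begin{equation}\label{eq:scale}
J_k(y)=4^{-l}J_{k+l}(Z^ly),\qquad k,l\in\N.
\end{equation}

\begin{problem}[Time-optimal reachability with relative error]\label{prob}
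Given $\gamma>0$ and a set of initial states, find bounds
$\underline T\le J(\Sigma,W,\cdot)\le\overline T\le(1+\gamma)\underline T$
on this set, and a controller that reaches $W$ from $x$ within time $\overline T(x)$.
\end{problem}

Suppose the optimal entry time takes arbitrarily small positive values on the initial set. Then no upper bound with finitely many values solves Problem~\ref{prob}, for any $\gamma$. This excludes every method that reads the bound directly from the states of a finite abstraction, whatever its cells and sampling times.

\subsection{Entry time bounds}

For $V:Q\to[0,\infty]$ define
\begin{align*}
(G^+V)(q)&=\inf_{\mu\in\mathcal M(q)}\Bigl(c(\mu)+\lambda(\mu)\sup_{q'\in\Post(\mu)}V(q')\Bigr),\\
(G^-V)(q)&=\sup_{\mu\in\mathcal M(q)}\Bigl(c(\mu)+\lambda(\mu)\inf_{q'\in\Post(\mu)}V(q')\Bigr),
\end{align*}
except that $G^+V=0$ at terminal states. Both operators are monotone.

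\begin{definition}[Certificate]
A function $V:Q\to[0,\infty]$ is a certificate if every nonterminal $q$ with $V(q)<\infty$ has a move $\mu$ such that $c(\mu)+\lambda(\mu)V(q')\le V(q)$ for all $q'\in\Post(\mu)$. For a finite system this means $G^+V\le V$.
\end{definition}

\begin{theorem}\label{thm:transfer}
Let $R^+$ be an upper relation from $S^+$ to $\Sigma$, and $R^-$ a lower relation from $S^-$ to $\Sigma$. Let $V^+$ be a certificate for $S^+$, and let $V_i^-=(G^-)^i0$ in $S^-$. If $(q^\pm,x,\rho^\pm)\in R^\pm$, then
\[
\rho^-V_i^-(q^-)\le J(\Sigma,W,x)\le\rho^+V^+(q^+)\qquad\text{for all }i\in\N.
\]
The upper bound, when finite, is enforced by a sampled state feedback.
\end{theorem}

\begin{proof}
We prove the lower bound for all triples $(q,x,\rho)\in R^-$ by induction on $i$. It is trivial if $i=0$ or if $q$ has no moves. Fix $\mu\in\mathcal M(q)$, let $\delta_0$ be the disturbance provided by the relation, and put $t=\rho c(\mu)$. Let $\alpha$ be a strategy. All disturbances that agree with $\delta_0$ on $[0,t)$ produce the same trajectory there. This trajectory avoids $W$ before time $t$, and $(q',\xi(t),\rho\lambda(\mu))\in R^-$ for some $q'\in\Post(\mu)$. The continuation of $\alpha$ after $t$ is a strategy. Hence the worst-case entry time of $\alpha$ is at least
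\[
t+J(\Sigma,W,\xi(t))\ge\rho\Bigl(c(\mu)+\lambda(\mu)\inf_{\Post(\mu)}V_i^-\Bigr).
\]
Taking the infimum over $\alpha$ and the supremum over $\mu$ gives the claim for $i+1$.

For the upper bound assume $V^+(q^+)<\infty$. Starting from $(q^+,x,\rho^+)$, select the move given by the certificate and apply the control given by the relation. Then measure the state, select a related successor, and repeat. This produces times $t_l$ and triples $(q_l,\xi(t_l),\rho_l)\in R^+$ along which $t_l+\rho_lV^+(q_l)$ does not increase. In particular $t_l\le\rho^+V^+(q^+)$.

If a terminal state occurs, the plant is in $W$. Otherwise $t_l$ increases to a finite limit $t_\infty$. If $\rho_l$ did not tend to zero, all but finitely many moves would have ratio $1$. Their real durations would be bounded below by a positive number, contradicting $t_\infty<\infty$. So $\rho_l\to0$. Since $\xi(t_l)\to\xi(t_\infty)$, we obtain $\xi(t_\infty)\in W$. Extending the control by a constant afterwards defines the required strategy.
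\end{proof}

\begin{remark}
The same proof applies to discrete-time plants on any state set when $c=\lambda=\rho=1$, and it then yields~\cite[Theorem~3.6]{MT}. In that theorem the plant $S_b$ is deterministic, $R$ is an alternating simulation relation from $S_a$ to $S_b$, and $R^{-1}$ is a simulation relation. Take for $S^+$ the system $S_a$ with terminal set $\{q:R(q)\subseteq W\}$. Its optimal entry time is a certificate. In $S^-$, give each $q$ with $R(q)\cap W=\emptyset$ a single move, leading to all its successors in $S_a$. Blocked plant inputs are matched by an extra absorbing successor outside the target. Then $\lim_iV_i^-$ is the length of a shortest path to $\{q:R(q)\cap W\ne\emptyset\}$, which is the lower bound of~\cite{MT}.
\end{remark}

\section{Approximate time-optimal control}\label{sec:approx}

Throughout this section $W=\{0\}$. We solve Problem~\ref{prob} under the following hypothesis.

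\begin{assumption}\label{ass}
The plant satisfies the Isaacs condition. There are constants $K\ge2$, $M\ge K+3$ and $L\ge1$ such that, for every $k\in\N$:
\begin{itemize}
\item[(A1)] trajectories of $\Sigma^{(k)}$ starting in $\B_{K+1}$ stay in $\B_{M-2}$ during $[0,K]$;
\item[(A2)] on $\B_M\times U\times D$, the map $f^{(k)}$ is bounded by $L-1$, is $L$-Lipschitz in the state, and satisfies $\|f^{(l)}-f^{(k)}\|\le L4^{-k}$ for all $l\ge k$;
\item[(A3)] $J_k\le K-1$ on $\B_2$.
\end{itemize}
\end{assumption}

The initial states of interest are
\[
X_K=\{x\in\B_K\setminus\{0\}:J(x)\le K\}.
\]
The function $J$ need not be finite on all of $\B_K$.

For smooth plants the assumption can be checked on a polynomial approximation. A smooth $f$ satisfies the \emph{order condition} if, for all $i,u,d$, the Taylor series of $f_i(\cdot,u,d)$ at $0$ has no monomial $x^\nu$ of weighted degree $\sum_lw_l\nu_l<w_i-1$. Keeping only the monomials of weighted degree $w_i-1$ defines the \emph{homogeneous approximation} $\hat\Sigma$. We call $\hat\Sigma$ \emph{steerable} if for each $y\in\B_2$ some strategy takes it from $y$ into $\{z:\|Zz\|\le1\}$ within a time that is bounded over all disturbances.

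\begin{lemma}\label{lem:smooth}
Let $f$ be smooth and satisfy the Isaacs and order conditions. Suppose that the states reachable from a bounded set in bounded time form a bounded set. Then $\hat\Sigma$ is steerable if and only if some $\Sigma^{(k_0)}$ satisfies Assumption~\ref{ass}. In that case $K$ can be taken arbitrarily large.

Suppose moreover that $f=f_\theta$ depends smoothly on a parameter in a neighbourhood of a compact set $\Theta$. Let the hypotheses hold on $\Theta$ with common weights and common bounds on reachable sets, and let each $\hat\Sigma_\theta$ be steerable. Then $k_0,K,M,L$ can be chosen independently of $\theta\in\Theta$, with $\|f_\theta^{(k)}-f_{\theta'}^{(k)}\|\le L\|\theta-\theta'\|$ on $\B_M\times U\times D$ for all $k$.
\end{lemma}

\begin{proof}
The function $f_i(\Delta_\rho y,u,d)$ is smooth, and its $\rho$-derivatives of order less than $w_i-1$ vanish at $\rho=0$. By Taylor's formula with integral remainder, $\rho\Delta_\rho^{-1}f(\Delta_\rho y,u,d)$ extends smoothly to $\rho=0$, where it equals the field $\hat f$ of $\hat\Sigma$. At $\rho=4^{-k}$ it equals $f^{(k)}$. This gives (A2) for any $M$ and a suitable $L$.

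The component $\hat f_i$ involves only coordinates of weight less than $w_i$. Successive integration shows that the trajectories of $\hat\Sigma$ from $\B_{K+1}$ are uniformly bounded on $[0,K]$. By Gronwall's inequality they are uniformly close to those of $\Sigma^{(k)}$ for large $k$. The finitely many remaining $k$ are covered by hypothesis. This gives (A1) for any $K$ and a suitable $M$.

Let $\hat\Sigma$ be steerable. By Gronwall's inequality, the strategy for $y$ also takes $\Sigma^{(k)}$ into $\{\|Zz\|\le2\}$, for all large $k$ and all initial states near $y$. Compactness of $\B_2$ gives a common threshold $k_0$ and a common time bound $t_0$. On entering this set we pass to $\Sigma^{(k+1)}$, whose state lies in $\B_2$, and repeat. The state reaches $0$ by time $t_0\sum_{l\ge0}4^{-l}$. Thus (A3) holds for $\Sigma^{(k_0)}$ whenever $K\ge1+4t_0/3$. Conversely, for large $k$, a strategy that takes $\Sigma^{(k)}$ from $y$ to $0$ within time $K$ takes $\hat\Sigma$ into $\{\|Zz\|\le1\}$.

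For the last statement, include $\theta$ among the variables of the smooth extension and use compactness of $\Theta\times\B_2$.
\end{proof}

Passing to $\Sigma^{(k_0)}$ changes no ratio of times. Since $K$ can be arbitrarily large, $X_K\cup\{0\}$ can be made to contain any bounded set on which $J$ is bounded. From now on Assumption~\ref{ass} is in force. The constants $C,C_0,C_1,\dots$ and the threshold for ``small $\eps$'' depend only on $n,r,K,M,L$.

\subsection{Symbolic models}

Given a small precision $\eps>0$, let $\tau=\eps$ if the plant is affine and $\tau=\eps^2$ otherwise. Put
\[
\eta=\eps\tau,\qquad N=\lceil\log_4(L/\eps)\rceil,\qquad\beta=3+2L^2.
\]
Choose finite sets $U_\eps\subseteq U$ and $D_\eps\subseteq D$ with the following property. Each $u\in U$ has an \emph{approximant} in $U_\eps$ whose substitution for $u$ changes $f^{(0)},\dots,f^{(N)}$ by at most $\eps$ on $\B_M\times D$. Each $d\in D$ has an approximant in $D_\eps$ in the same sense. Such sets exist by uniform continuity.

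The systems $S^+$ and $S^-$ have no terminal states and share the state set
\[
Q=\{0,\dots,N\}\times(\eta\mathbb Z^n\cap\B_M).
\]
Write $\sigma'=\min\{\sigma+1,N\}$. The moves at a state $(\sigma,y)$ are the following.

\begin{itemize}
\item \emph{Time moves} are available if $\|Zy\|\ge1$ and $\|y\|\le M-1$. They have duration $\tau$ and ratio $1$, and they keep the level $\sigma$. In $S^+$ there is one for each $u\in U_\eps$, with nominal set $y+\tau\co f^{(\sigma)}(y,u,D)$. In $S^-$ there is one for each $d\in D_\eps$, with nominal set $y+\tau\co f^{(\sigma)}(y,U,d)$. The successors include all grid points within $\beta\eta$ of the nominal set, and none farther than $2\beta\eta$ from it.

\item A \emph{zoom move} is available in both systems if $\|Zy\|\le2$. It has duration $0$ and ratio $1/4$. Its successors are the states $(\sigma',y')$ with $\|y'-Zy\|\le\Lambda\eta$.
\end{itemize}

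The slack between $\beta\eta$ and $2\beta\eta$ allows the nominal sets to be computed inexactly. We take $\eps\le1$ so small that $2\beta\eps\le L$ and $2L\tau<1/\Lambda$. A time move then displaces $y$ by at most $2L\tau$, and all the successors described lie in $Q$.

\begin{definition}
A plant $\tilde\Sigma$ with the same sets $U,D$ is $\eps$-close to $\Sigma$ if $\|\tilde f^{(k)}-f^{(k)}\|\le\eps$ on $\B_M\times U\times D$ for every $k\in\N$.
\end{definition}

\begin{lemma}\label{lem:rel}
For every $\tilde\Sigma$ that is $\eps$-close to $\Sigma$, the set
\[
R=\bigl\{((\sigma,y),x,4^{-k}):k\in\N,\ \sigma=\min\{k,N\},\ \|Z^kx-y\|\le\eta/2\bigr\}
\]
is an upper relation from $S^+$ to $\tilde\Sigma$ and a lower relation from $S^-$ to $\tilde\Sigma$. The successor can always be obtained by rounding the rescaled plant state to a nearest grid point.
\end{lemma}

\begin{proof}
Consider a time move, and hold its label $u$ or $d$ constant. The other input is arbitrary. The trajectory $z$ of $\tilde\Sigma^{(k)}$ from $Z^kx$ has speed at most $L$ in $\B_M$. Hence $\|z(s)-y\|\le2L\tau$ on $[0,\tau]$. In particular $z$ stays in $\B_M$, and it avoids $0$ because $\|y\|\ge1/\Lambda$.

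Let $v$ be the mean of $f^{(\sigma)}(y,\upsilon(s),\delta(s))$ over $[0,\tau]$. Then $y+\tau v$ is in the nominal set. By (A2) and the choice of $N$, we have $\|\tilde f^{(k)}-f^{(\sigma)}\|\le2\eps$. Therefore
\[
\|z(\tau)-y-\tau v\|\le\eta/2+\tau(2\eps+2L^2\tau)\le\beta\eta-\eta/2,
\]
so a grid point nearest to $z(\tau)$ is a successor.

For the zoom move, $\|Z^{k+1}x-Zy\|\le\Lambda\eta/2$, so a grid point nearest to $Z^{k+1}x$ is a successor. Finally, $\|x\|\le4^{-k}(M+1)$ on $R$, which gives the third condition for an upper relation.
\end{proof}

\subsection{Controller design}

Let $Q_A=\{(\sigma,y)\in Q:y\in A\}$. Set $V_0^-=0$. Set $V_0^+=2K$ on $Q_A$ and $V_0^+=\infty$ elsewhere. Iterate
\[
V_{i+1}^-=G^-V_i^-\quad\text{in }S^-,\qquad V_{i+1}^+=\min\{V_i^+,G^+V_i^+\}\quad\text{in }S^+.
\]
The first sequence is nondecreasing and the second is nonincreasing. Denote their limits by $V_\infty^\pm$, and put $I=\lfloor K/\tau\rfloor+1$.

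For $x\in\B_K\setminus\{0\}$, let $k(x)$ be the least $k\in\N$ with $\|Z^{k+1}x\|\ge2$. Let $q(x)=(\min\{k(x),N\},y)$, where $y$ is a grid point nearest to $Z^{k(x)}x$. For $j\in\{2,3,\dots,\infty\}$ our bounds are
\[
\underline T_j(x)=4^{-k(x)}V_{jI}^-(q(x)),\qquad\overline T_j(x)=4^{-k(x)}V_{jI}^+(q(x)).
\]
The symbolic controller is a table that stores a move attaining the minimum in $G^+V^+_{jI}$ at each state where this minimum is finite.

\subsection{Controller refinement}

The refined controller keeps an integer $k$, initialized at $k(x)$. At each update it rounds $Z^k\xi$ to a grid point $y$ and reads the table at $(\min\{k,N\},y)$. If the entry is an input $u$, it holds $u$ for time $4^{-k}\tau$. If the entry is the zoom move, it increments $k$. Level $N$ of the table thus serves all the remaining scales.

\subsection{Relative error bounds}

The error is governed by the modulus of continuity
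\[
\omega(s)=\sup\bigl\{|J_k(y)-J_k(y')|:k\in\N,\ y,y'\in A,\ \|y-y'\|\le s\bigr\}.
\]
The first estimate below is the usual passage from controllability to H\"older continuity; compare~\cite{BCD}.

\begin{lemma}\label{lem:omega}
For $s>0$ we have $\omega(s)\le4K(e^{LK}s)^{1/r}$. If $a>0$ and $as\le1$, then $\omega(as)\le\lceil6a\rceil\,\omega(s)$.
\end{lemma}

\begin{proof}
Put $s'=e^{LK}s$. By (A3) we may assume $s'<1$. Apply at $y'$ a strategy that is nearly optimal for $y$ and takes at most time $K$. When the trajectory from $y$ reaches $0$, the one from $y'$ is at a point $z$ with $\|z\|\le s'$, by (A1), (A2) and Gronwall's inequality. Let $l\in\N$ be maximal with $\Lambda^ls'\le1$. By~\eqref{eq:scale} and (A3), $J_k(z)\le4^{-l}K\le4K(s')^{1/r}$. Concatenation gives $J_k(y')\le J_k(y)+4K(s')^{1/r}$, and the first claim follows by symmetry.

If $y,y'\in A$ and $\|y-y'\|\le as\le1$, the segment between them lies in $\{1/2\le\|z\|\le2\}$. On this set $z\mapsto z/\min\{1,\|z\|\}$ is a $6$-Lipschitz retraction onto $A$. Divide the segment into $\lceil6a\rceil$ equal parts and retract the division points. Consecutive points are then at most $s$ apart, which gives the second claim.
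\end{proof}

The next lemma compares the two finite games from one zoom to the next. Both spend exactly the same time $t$, so the only error comes from their slightly different end points.

\begin{lemma}\label{lem:couple}
Let $\eps$ be small and $I\le i<\infty$. Let $q=(\sigma,y)\in Q$ satisfy
\begin{equation}\label{eq:start}
\|y\|\le K+1,\qquad\|Zy\|\ge7/4,\qquad V_i^-(q)\le K.
\end{equation}
Then there are $t\in[1/(8\Lambda L),K]$ and grid points $z^\pm\in A$ with $\|z^+-z^-\|\le C_1\eps$ such that
\[
V_i^+(q)\le t+\tfrac14V_{i-I}^+(\sigma',z^+),\qquad V_i^-(q)\ge t+\tfrac14V_{i-I}^-(\sigma',z^-).
\]
\end{lemma}

\begin{proof}
Write $f$ for $f^{(\sigma)}$ and omit the level $\sigma$. We construct paths $y_l^\pm$ of $S^\pm$ with $y_0^\pm=y$, stopping at the first index $m$ with $\|Zy_m^-\|\le3/2$.

\emph{Step 1: the paths.} Suppose that $l\tau\le K$ and that time moves are available at $y_l^\pm$. Then $l<I\le i$. Let $u_l\in U_\eps$ and $d_l\in D_\eps$ be the labels chosen in Step 2. Take a $u_l$-successor $y_{l+1}^+$ of $y_l^+$ that maximizes $V^+_{i-l-1}$, and a $d_l$-successor $y_{l+1}^-$ of $y_l^-$ that minimizes $V^-_{i-l-1}$. By induction,
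\begin{equation}\label{eq:bell}
\begin{aligned}
V_i^+(q)&\le(l+1)\tau+V^+_{i-l-1}(y^+_{l+1}),\\
V_i^-(q)&\ge(l+1)\tau+V^-_{i-l-1}(y^-_{l+1}).
\end{aligned}
\end{equation}
The second inequality and~\eqref{eq:start} give $(l+1)\tau\le K$. So every index $l$ that is constructed satisfies $l\tau\le K$. We can write
\[
y^\pm_{l+1}=y_l^\pm+\tau(v_l^\pm+n_l^\pm),\qquad\|n_l^\pm\|\le2\beta\eps,
\]
with $v_l^+\in\co f(y_l^+,u_l,D)$ and $v_l^-\in\co f(y_l^-,U,d_l)$.

\emph{Step 2: the paths stay close.} We choose the labels so that $e_l=y_l^+-y_l^-$ satisfies $\|e_l\|\le C_0\eps$.

First let $\tau=\eps^2$. By the Isaacs condition there are $u^*\in U$ and $d^*\in D$ with
\[
\langle e_l,f(y_l^-,u^*,d)\rangle\le\langle e_l,f(y_l^-,u,d^*)\rangle\qquad\text{for all }u,d.
\]
Let $u_l,d_l$ be their approximants. Then $\langle e_l,v_l^+-v_l^-\rangle\le\sqrt n\,|e_l|(L|e_l|+2\eps)$. Hence
\begin{align*}
|e_{l+1}|^2&\le|e_l|^2+2\tau\sqrt n\,|e_l|\bigl(L|e_l|+(2+4\beta)\eps\bigr)+16nL^2\tau^2\\
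&\le|e_l|^2+C\tau(|e_l|^2+\eps^2).
\end{align*}
Since $e_0=0$, this gives $|e_l|^2\le e^{CK}\eps^2$.

Now let the plant be affine and $\tau=\eps$. By convexity, $v_l^-=f(y_l^-,\bar u_l,d_l)$ and $v_l^+=f(y_l^+,u_l,\bar d_l)$ for some $\bar u_l\in U$ and $\bar d_l\in D$. Choose $d_0$ arbitrarily. At step $l$, move first in $S^-$, which determines $\bar u_l$. Let $u_l$ approximate $\bar u_l$ and move in $S^+$, which determines $\bar d_l$. Let $d_{l+1}$ approximate $\bar d_l$.

The function $\psi(z,d)=f(z,u,d)-f(z,u,d_0)$ does not depend on $u$. It is bounded by $2L$ and is $2L$-Lipschitz in $z$. Therefore
\[
\bigl\|v_l^+-v_l^--\psi(y^-_{l+1},d_{l+1})+\psi(y_l^-,d_l)\bigr\|\le L\|e_l\|+2\eps+4L^2\tau .
\]
The terms in $\psi$ telescope, so
\[
\|e_l\|\le L\tau\sum_{l'<l}\|e_{l'}\|+K(2+4L^2+4\beta)\eps+2L\eps.
\]
The discrete Gronwall inequality gives the claim.

\emph{Step 3: the moves remain available.} Each $v_l^-$ is the mean of $f(y_l^-,\upsilon(s),d_l)$ over $[0,\tau]$ for some piecewise constant $\upsilon$. Apply these controls and the disturbances $d_l$ in succession to $\Sigma^{(\sigma)}$, starting at $y$. By (A1) the resulting trajectory $\zeta$ stays in $\B_{M-2}$. The distances $a_l=\|\zeta(l\tau)-y_l^-\|$ satisfy
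\[
a_0=0,\qquad a_{l+1}\le(1+L\tau)a_l+L^2\tau^2+2\beta\eps\tau,
\]
so $a_l\le C\eps$. By Step 2, for small $\eps$ both paths stay in $\B_{M-1}$, and $\|Zy_l^-\|>3/2$ implies $\|Zy_l^+\|\ge1$. The construction therefore continues until the stopping index $m$, and $t=m\tau\le K$.

\emph{Step 4: the zoom.} One step changes $\|Zy_l^-\|$ by at most $2\Lambda L\tau$. This norm starts at $7/4$ or more, so $t\ge1/(8\Lambda L)$. Also $3/2-2\Lambda L\tau\le\|Zy_m^-\|\le3/2$. Thus both $\|Zy_m^\pm\|$ are within $C\eps$ of $3/2$.

For small $\eps$ the zoom move is then available at both points. All its successors lie in $Q_A$, and successors of the two points are at most $\Lambda(C_0+2)\eps$ apart. Let $z^+$ be a successor of $y_m^+$ maximizing $V^+_{i-m-1}$, and $z^-$ a successor of $y_m^-$ minimizing $V^-_{i-m-1}$. The lemma follows from~\eqref{eq:bell}, the inequality $m+1\le I$, and the monotonicity of the two sequences $V_i^\pm$.
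\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy Assumption~\ref{ass}. There are $\eps_0,C>0$, depending only on $n,r,K,M,L$, such that the following hold for $0<\eps\le\eps_0$ and $j\in\{2,3,\dots,\infty\}$.
\begin{enumerate}
\item For every $\tilde\Sigma$ that is $\eps$-close to $\Sigma$ and every $x\in\B_K\setminus\{0\}$,
\[
\underline T_j(x)\le J(\tilde\Sigma,\{0\},x)\le\overline T_j(x).
\]
If $\overline T_j(x)<\infty$, the refined controller takes $\tilde\Sigma$ from $x$ to $0$ within this time, for every disturbance.

\item For every $x\in X_K$, the bound $\underline T_j(x)$ is positive and
\[
\frac{\overline T_j(x)}{\underline T_j(x)}\le1+C\bigl(\omega(\eps)+2^{-j}\bigr).
\]
Moreover $\omega(\eps)\le C\eps^{1/r}$.

\item Let $g,h$ be any positive functions on $X_K$ with $g\le J(\tilde\Sigma,\{0\},\cdot)\le h$ for every $\tilde\Sigma$ that is $\eps$-close to $\Sigma$. Then
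\[
\sup_{x\in X_K}\frac{h(x)}{g(x)}\ge1+\frac{\omega(\eps)}{C}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The lower bound follows from Lemma~\ref{lem:rel} and Theorem~\ref{thm:transfer}, passing to the limit if $j=\infty$. Applied to the triple $((\sigma,y),Z^{-\sigma}y,4^{-\sigma})$, the same results give $V_i^-(\sigma,y)\le J_\sigma(y)$. By (A3), every state of $Q_A$ therefore satisfies~\eqref{eq:start}. Lemma~\ref{lem:couple} yields $V_I^+\le K+K/2<2K$ on $Q_A$.

Consequently, for $i\ge I$, every finite value $V_i^+(q)$ is smaller than $V_0^+(q)$. It thus equals $(G^+V^+_{i'})(q)$ for some $i'<i$, which is at least $(G^+V_i^+)(q)$. So $V_i^+$ is a certificate. The limit is one too, since $G^+V_\infty^+\le G^+V_i^+\le V_i^+$ for all $i\ge I$. Theorem~\ref{thm:transfer} gives the upper bound. By Lemma~\ref{lem:rel}, the feedback in its proof can be taken to be the refined controller.

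(2) For finite $j\ge1$ let $\Gamma_j=\max_{Q_A}(V^+_{jI}-V^-_{jI})$, so that $\Gamma_1\le2K$. At a state $(\sigma,y)\in Q_A$, the number $J_\sigma(y)$ lies between the two values $V^\pm_{jI}(\sigma,y)$. It is therefore within $\Gamma_j$ of each. If $q$ satisfies~\eqref{eq:start} with $i=(j+1)I$, Lemma~\ref{lem:couple} gives
\begin{align*}
V_i^+(q)-V_i^-(q)&\le\tfrac14\bigl(2\Gamma_j+J_{\sigma'}(z^+)-J_{\sigma'}(z^-)\bigr)\\
&\le\tfrac12\Gamma_j+\tfrac14\omega(C_1\eps).
\end{align*}
This applies on $Q_A$, so by induction $\Gamma_j\le2^{2-j}K+\frac12\omega(C_1\eps)$. Substituting back, for $j\ge2$ and every $q$ satisfying~\eqref{eq:start} with $i=jI$,
\begin{equation}\label{eq:gap}
V^+_{jI}(q)-V^-_{jI}(q)\le2^{2-j}K+\tfrac12\omega(C_1\eps).
\end{equation}

Let $x\in X_K$ and $k=k(x)$. Either $k=0$ or $\|Z^kx\|<2$. In both cases $\|Z^kx\|\le K$ and $J_k(Z^kx)\le K$, so $V_i^-(q(x))\le K$ for all $i$. Since $\|Z^{k+1}x\|\ge2$, the state $q(x)$ satisfies~\eqref{eq:start} for small $\eps$. Lemma~\ref{lem:couple} also gives $V_{jI}^-(q(x))\ge1/(8\Lambda L)$. Divide~\eqref{eq:gap} by $V_{jI}^-(q(x))$ and apply Lemma~\ref{lem:omega}. This proves (2) for finite $j$, and hence in the limit.

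(3) Let $s=\eps/C_2$, with $C_2\ge1$ to be fixed. Choose $k\in\N$ and $y,y'\in A$ with
\[
\|y-y'\|\le s,\qquad|J_k(y)-J_k(y')|\ge\omega(s)/2.
\]
We construct an $\eps$-close plant for which $y$ takes the place of $y'$.

Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $A$ and is supported in the shell $\{1/2\le\|z\|\le3\}$. For small $s$, the map $\varphi(z)=z+\chi(z)(y'-y)$ is a diffeomorphism with $\varphi(0)=0$ and $\varphi(y)=y'$. Let $\varphi'$ be its Jacobian, and define $\tilde\Sigma$ by
\[
\tilde f^{(k)}(z,u,d)=\varphi'(z)^{-1}f^{(k)}(\varphi(z),u,d).
\]
By (A2), the difference $E=\tilde f^{(k)}-f^{(k)}$ has norm at most $Cs$. It vanishes outside the shell. At any level $l\in\N$,
\[
(\tilde f^{(l)}-f^{(l)})(z,u,d)=4^{k-l}Z^{l-k}E(Z^{k-l}z,u,d).
\]
If $l\le k$, the matrix $4^{k-l}Z^{l-k}$ has norm at most $1$. If $1<4^{l-k}\le2M$, it has norm at most $(2M)^{r-1}$. If $4^{l-k}>2M$, the right-hand side vanishes on $\B_M$. Thus $\tilde\Sigma$ is $\eps$-close to $\Sigma$ for a suitable $C_2$.

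The map $\varphi$ carries trajectories of $\tilde\Sigma^{(k)}$ to trajectories of $\Sigma^{(k)}$ with the same inputs. At $x=Z^{-k}y\in X_K$, the optimal entry times of $\Sigma$ and $\tilde\Sigma$ are therefore $4^{-k}J_k(y)$ and $4^{-k}J_k(y')$. Both lie in $[g(x),h(x)]$, and both are at most $4^{-k}K$. Hence $h(x)/g(x)\ge1+\omega(s)/(2K)$. Finally, $\omega(\eps)\le\lceil6C_2\rceil\omega(s)$ by Lemma~\ref{lem:omega}.
\end{proof}

\begin{remark}
By (1), part (3) applies to $g=\underline T_\infty$ and $h=\overline T_\infty$. The worst relative gap of these bounds is thus of exact order $\omega(\eps)$ for each plant satisfying Assumption~\ref{ass}. The construction does not use $\omega$.
\end{remark}

\subsection{Synthesis in practice and complexity}

A solution of Problem~\ref{prob} on $X_K$ is obtained as follows.
\begin{enumerate}
\item \textbf{Fix the scaling.} Choose weights, units and constants $K,M,L$, for instance through Lemma~\ref{lem:smooth}.
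\item \textbf{Build the models.} Choose $\eps$ and construct $S^+$ and $S^-$.
\item \textbf{Compute both bounds.} Run $jI$ iterations with $j=\lceil\log_2(1/\eps)\rceil$.
\item \textbf{Refine.} If the ratio exceeds $1+\gamma$ at some initial state of interest, halve $\eps$ and repeat.
\end{enumerate}
By Theorem~\ref{thm:main}, a precision of order $\gamma^r$ is always sufficient for small $\gamma$. The validity of the bounds needs only (A2) and the finite check $G^+V^+_{jI}\le V^+_{jI}$. The rest of Assumption~\ref{ass} guarantees that this check succeeds and that the ratio is small.

Each model has $O(\eps^{-2n}\log(1/\eps))$ states for affine plants and $O(\eps^{-3n}\log(1/\eps))$ states in general. The number of iterations is $O(\tau^{-1}\log(1/\eps))$. In the setting of Lemma~\ref{lem:smooth}, the maps $f^{(k)}$ are uniformly Lipschitz in $(u,d)$, so $U_\eps$ and $D_\eps$ can be taken of polynomial size. For a fixed plant, the iteration then uses a number of arithmetic operations polynomial in $1/\eps$. None of these counts depends on the distance from the initial state to the target.

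\section{Examples}\label{sec:ex}

\subsection{Double integrator and uncertain chains}

Consider
\[
\dot\xi_i=\xi_{i+1}\quad(i<n),\qquad\dot\xi_n=a(\xi,\delta)+b(\xi,\delta)\upsilon,\qquad U=[-1,1].
\]
Let $D$ be convex. Let $a$ and $b$ be smooth, affine in $d$ and of at most linear growth in $x$, with $|a(0,d)|<|b(0,d)|$ on $D$. The Isaacs condition holds by the minimax theorem. The order condition holds with $w_i=n+1-i$, and the homogeneous approximation freezes $a$ and $b$ at $x=0$.

For all sufficiently small $|v|$, the input $u=(v-a(0,d))/b(0,d)$ is admissible. As a strategy, it turns the approximation into a chain of integrators driven by $v$. Such a chain can be steered to $0$ from any state with arbitrarily small inputs. So Lemma~\ref{lem:smooth} and Theorem~\ref{thm:main} give the ratio $1+O(\eps^{1/n})$. The resulting controller does not measure the disturbance.

The exponent is attained when $a=0$ and $b=1$. In that case $\Sigma^{(k)}=\Sigma$ for all $k$. Write the plant as $\dot\xi=P\xi+e_n\upsilon$. A state can be steered to $0$ at time $t$ exactly when it equals $-\int_0^te^{-Ps}e_n\upsilon(s)\,ds$ for some control $\upsilon$.

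Choose $t$ so that $y=\int_0^te^{-Ps}e_n\,ds$ has norm $3/2$. Then $J(y)\le t$. The components of $e^{-Ps}e_n$ span the polynomials of degree less than $n$, so some $p$ satisfies $\langle p,e^{-Ps}e_n\rangle=(t-s)^{n-1}$. If $y'=y+\eps p/|p|$ can be steered to $0$ at time $t'$, then
\[
\frac{t^n}{n}+\eps|p|=\langle p,y'\rangle\le\int_0^{t'}|t-s|^{n-1}ds .
\]
This forces $t'\ge t+(n\eps|p|)^{1/n}$. Hence $\omega(\eps)$ has exact order $\eps^{1/n}$, and the exponent $1/r$ in Theorem~\ref{thm:main} cannot be improved for any $r$. For the double integrator of~\cite{MT}, with the origin itself as the target, the worst ratio $\overline T_\infty/\underline T_\infty$ is $1+\Theta(\sqrt\eps)$.

\subsection{Unicycle and driftless systems}

Consider $\dot\xi=\sum_{l=1}^m\upsilon_lh_l(\xi)$ without disturbances, where $U$ is a compact convex neighbourhood of $0$. Let the fields $h_l$ be smooth and of at most linear growth. Assume that the system is \emph{equiregular of step $r$}: for each $i$, the brackets of length at most $i$ span a space whose dimension does not depend on the point, and $r$ is the first $i$ for which this space is $\R^n$. For such systems a single model serves all targets.

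\begin{corollary}\label{cor:all}
For every $K_0>0$ there is a constant $C$, depending on the system and on $K_0$, with the following property. For all small $\eps$, one pair of finite scaled systems with $O(\eps^{-3n}\log(1/\eps))$ states yields bounds
\[
\underline T(W,x)\le J(\Sigma,W,x)\le\overline T(W,x)\le(1+C\eps^{1/r})\,\underline T(W,x)
\]
for every nonempty $W\subseteq\B_{K_0}$ and every $x\in\B_{K_0}$.
\end{corollary}

\begin{proof}
We use two classical results; see~\cite{Bel} and~\cite[Chapters~1 and~2]{Jean}. The first is the Chow--Rashevskii theorem: for bracket-generating fields, the minimum time between two points is finite and continuous in the pair.

The second is Bella\"iche's algebraic construction of privileged coordinates. For an equiregular system it gives weights with maximum $r$ and, for $\theta$ near any given point, diffeomorphisms $\varphi_\theta$ of $\R^n$ with $\varphi_\theta(\theta)=0$. Each is an affine map followed by a triangular polynomial map, with coefficients smooth in $\theta$. The transformed plant $\Sigma_\theta$ satisfies the order condition, and its homogeneous approximation is bracket generating.

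Cover $\B_{K_0}$ by finitely many compact sets $\Theta$ on which such coordinates are defined. Each $\hat\Sigma_\theta$ is steerable by the first result, so Lemma~\ref{lem:smooth} applies uniformly on $\Theta$. Absorb its change of units into $\varphi_\theta$ and the unit of time. By the first result again, $K$ can be chosen so large that $\varphi_\theta(x)$ lies in the set $X_K$ of $\Sigma_{\theta'}$ for all $\theta,\theta'\in\Theta$ and $x\in\B_{K_0}\setminus\{\theta\}$.

Take an $(\eps/L)$-net of each $\Theta$, with $O(\eps^{-n})$ points, and form the disjoint union of the models of the affine plants $\Sigma_{\theta'}$ at the net points. Every $\Sigma_\theta$ is $\eps$-close to one of these plants. Theorem~\ref{thm:main} with $j=\lceil\log_2(1/\eps)\rceil$, applied at $\varphi_\theta(x)$, gives the required bounds for $W=\{\theta\}$. For $x=\theta$ set both bounds to $0$.

Since there is no disturbance, $J(\Sigma,W,x)=\inf_{\theta\in W}J(\Sigma,\{\theta\},x)$. Define $\underline T(W,x)$ and $\overline T(W,x)$ as the corresponding infima. All three inequalities are preserved.
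\end{proof}

The unicycle $\dot\xi=(\upsilon_1\cos\xi_3,\upsilon_1\sin\xi_3,\upsilon_2)$ with $U=[-1/2,1/2]^2$ is covered with $r=2$. Unlike the unicycle in~\cite{MT}, it may reverse and it meets no obstacles.

The error can also be much smaller than $\eps^{1/r}$. Take the nonholonomic integrator $\dot\xi=(\upsilon_1,\upsilon_2,\xi_1\upsilon_2-\xi_2\upsilon_1)$, with $U$ the unit disc and weights $(1,1,2)$. Then $\Sigma^{(k)}=\Sigma$, and $J$ is the sub-Riemannian distance to the origin of the Heisenberg group. This distance is locally Lipschitz away from the origin~\cite{CR}. Theorem~\ref{thm:main} therefore gives the ratio $1+O(\eps)$ for the target $\{0\}$, although $r=2$.

\section{Discussion}\label{sec:disc}

Adding a scale to the relation lets a finite model describe infinitely many time scales. Under Assumption~\ref{ass}, this turns the entry time bounds of~\cite{MT} into bounds whose ratio is uniformly close to one, for exact arrival at a point and in the presence of disturbances. The relative error is determined, up to constants, by the regularity of the optimal entry time.

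The results have four limits. First, Theorem~\ref{thm:main} does not treat state constraints, and relative bounds for general targets are proved only for the systems of Corollary~\ref{cor:all}. Second, Assumption~\ref{ass} asks for more than small-time controllability. Third, optimality is proved with respect to the precision $\eps$, not the number of states, which remains exponential in the dimension. Fourth, exact arrival uses an unbounded counter and sampling instants that accumulate. An implementation that stops when the counter reaches $k$ brings the state within $4^{-k}(M+1)$ of the origin, with the same table and the same time bound.

\begin{thebibliography}{99}

\bibitem{AL} M. Akian and S. Liu, Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem, arXiv:2407.06969.

\bibitem{dAGJ} L. de Alfaro, P. Godefroid and R. Jagadeesan, Three-valued abstractions of games: uncertainty, but with precision, \emph{Proc. LICS}, 2004.

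\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.

\bibitem{Bel} A. Bella\"iche, The tangent space in sub-Riemannian geometry, in \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996.

\bibitem{BL} R. W. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, \emph{IEEE Trans. Automat. Control} 45 (2000).

\bibitem{CR} P. Cannarsa and L. Rifford, Semiconcavity results for optimal control problems admitting no singular minimizing controls, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 25 (2008).

\bibitem{CL} G. Colombo and T. T. T. Le, Higher order discrete controllability and the approximation of the minimum time function, \emph{Discrete Contin. Dyn. Syst.} 35 (2015).

\bibitem{EK} R. J. Elliott and N. J. Kalton, The existence of value in differential games, \emph{Mem. Amer. Math. Soc.} 126 (1972).

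\bibitem{Gir} A. Girard, Controller synthesis for safety and reachability via approximate bisimulation, \emph{Automatica} 48 (2012); arXiv:1010.4672.

\bibitem{GPBND} M. Granzotto, R. Postoyan, L. Bu\c{s}oniu, D. Ne\v{s}i\'c and J. Daafouz, Exploiting homogeneity for the optimal control of discrete-time systems: application to value iteration, arXiv:2109.11088.

\bibitem{Gru} L. Gr\"une, Homogeneous state feedback stabilization of homogeneous systems, \emph{SIAM J. Control Optim.} 38 (2000).

\bibitem{Her} H. Hermes, Nilpotent and high-order approximations of vector field systems, \emph{SIAM Review} 33 (1991).

\bibitem{Jean} F. Jean, \emph{Control of Nonholonomic Systems: from Sub-Riemannian Geometry to Motion Planning}, Springer, 2014.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{LR} B. Lincoln and A. Rantzer, Relaxing dynamic programming, \emph{IEEE Trans. Automat. Control} 51 (2006).

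\bibitem{MT} M. Mazo Jr. and P. Tabuada, Symbolic approximate time-optimal control, \emph{Systems \& Control Letters} 60 (2011). Numbering refers to arXiv:1004.0763.

\bibitem{RR} G. Reissig and M. Rungger, Symbolic optimal control, \emph{IEEE Trans. Automat. Control} 64 (2019); arXiv:1709.07333.

\bibitem{RD} W. Ren and D. V. Dimarogonas, Dynamic quantization based symbolic abstractions for nonlinear control systems, \emph{Proc. IEEE CDC}, 2019.

\bibitem{Sor} P. Soravia, Estimates of convergence of fully discrete schemes for the Isaacs equation of pursuit-evasion differential games via maximum principle, \emph{SIAM J. Control Optim.} 36 (1998).

\bibitem{TBS} I. Tabbara, E. Badr and H. Sibai, A quantitative approach to reach-avoid reachability analysis for discrete-time nonlinear control systems, arXiv:2511.15238.

\bibitem{Tab} P. Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}, Springer, 2009.

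\end{thebibliography}

\end{document}
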